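# Concurrent SplayNets: A Counterexample and a Short Proof with Path Locks

Claude

*Autonomous unpublished manuscript*

## Abstract

A SplayNet is a network shaped as a binary search tree, in which the endpoints of a request rotate until they are neighbors. Peres [1] states that $m$ concurrent requests on $n$ nodes cost $O(\log n)$ amortized rotations each and finish within $O(\log n\log m)$ time-slots. We show that neither claim holds as stated. With the synchronized rounds assumed in [1], that algorithm can be forced to perform $\Omega(n)$ rotations per request. Moreover, some sets of $m$ requests need $\Omega(m)$ time-slots under any algorithm that maintains a binary search tree.

We then keep the communication model and the rotations, replace the locks and priorities, and give a short proof of a corrected theorem. The modified algorithm performs $O(\log n)$ amortized rotations per request. Its total running time, divided by the number of requests, is $O(\log n)$ amortized time-slots.

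# 1 Introduction

## 1.1 Motivation

A self-adjusting network moves nodes that communicate often close to each other. When requests are served one at a time, the cost of doing so follows from the analysis of splay trees [2, 3]. Each rotation is paid for by the rank that the climbing node gains, and these gains telescope.

Concurrency breaks this argument. Between two rotations of a node, another node may rotate over it and lower its rank. The same rank then has to be gained, and paid for, again.

## 1.2 Objectives

Our target is the main theorem of [1], Theorem 2 there. It asserts an amortized cost of $O(\log n)$ rounds per request and $O(\log n\log m)$ time-slots in total. Its proof measures the first quantity by counting rotations, and identifies the second with the duration of the whole batch of requests.

The theorem is false in this form, so we cannot prove it as stated. The telescoping in [1, Lemma 5] omits the losses of rank described above. Our objective is to show that the omission cannot be repaired for that algorithm, and to prove the attainable bounds as simply as possible.

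## 1.3 Contribution

We let each request lock the path between its endpoints, from the top down. A climbing node then never loses rank, and the deepest request that holds a lock is never blocked. These two observations replace the case analysis of loops, the buffer consistency argument and the dependency trees of [1]. The price is that no node is shared by two splays at the same time.

- **Upper bounds for the modified algorithm.** In the synchronous failure-free model, $M$ requests, given in batches of any size, take $O((M+n)\log n)$ rotations and time-slots in total, from any initial tree (Theorem 1). An entropy bound follows from the same inequality (Theorem 2). These results bound the total time, not the delay of an individual request.
- **The algorithm has to change.** With synchronized rounds, the algorithm of [1] can be forced to perform $\Omega(n)$ rotations per request, even if concurrent requests share no endpoint (Theorem 3).
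- **The time claim has to change.** No algorithm that maintains a binary search tree finishes every batch of $m\le n/2$ requests in $o(m)$ time-slots (Theorem 4).

The proofs use no outside results.

## 1.4 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the modified algorithm. Section 5 contains the proofs, and Section 6 lists what remains undecided.

# 2 Related Work

Sleator and Tarjan [2] introduced splay trees. The potential function and Lemma 6 below are theirs, and we include a proof for completeness. Avin et al. [3] extended splaying to pairs of nodes and proved entropy bounds for requests served one at a time. Our Theorem 2 follows their use of frequencies as weights. The concurrent model, and the rule by which both endpoints climb, come from [1].

The closest later work is DiSplayNet, by Peres, Souza, Goussevskaia, Avin and Schmid [4]. Its analysis accounts for requests that overtake one another. The resulting amortized bound, which we quote from memory, is $O(m\log n)$ per request. Our counterexample concerns the priorities of [1] and makes no claim about DiSplayNet. CBNet [5] uses counters to reduce the number of reconfigurations. In shared memory, Aksenov, van Bevern and Shilkin [6] give a concurrent splay-like tree and analyze its sequential executions.

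Avoiding deadlock by locking a tree from the top down is a classical idea, found in the tree protocol of Silberschatz and Kedem [7]. We combine it with a local rule for obtaining the first lock, and charge all waiting time to rotations. The non-crossing property behind Theorem 4 is folklore.

# 3 Model and Background

**Definition 1. Network model.** The nodes $1,\dots,n$ form a binary search tree. The set $T(x)$ of nodes in the subtree of $x$ is an interval. As in [1], each node stores its links and the two ends of this interval.

**Definition 2. Communication model.** Time is divided into synchronous time-slots, and nothing fails. In one time-slot a node exchanges a constant number of messages with each neighbor and computes locally.

**Definition 3. Requests.** A request $j$ has two distinct endpoints, a source $s_j$ and a destination $d_j$, each called the *partner* of the other. Its objective is to make them adjacent. We write $\alpha_j$ for their current lowest common ancestor and $P_j$ for the set of nodes on the current path between them. A *super-round* serves a batch of $m$ concurrent requests, which may share endpoints.

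**Definition 4. Rotation $\beta(u)$.** Let $v$ be the parent of $u$, and $w$ its grandparent.

- A *zig* rotates $u$ over $v$.
- A *zig-zig* applies when $u$ and $v$ are children on the same side. It rotates $v$ over $w$, then $u$ over $v$.
- A *zig-zag* applies when they are children on opposite sides. It rotates $u$ over $v$, then $u$ over $w$.

A zig costs 1 and has *participants* $u,v$. The other two cost 2 and have participants $u,v,w$.

We use three immediate facts.

- **(F1)** A rotation changes $T(x)$ only if $x$ participates. The node $u$ receives the former set of the highest participant.
- **(F2)** Contracting the participants to one vertex gives the same tree before and after the rotation. Hence a connected set that contains all of them, or none, stays connected.
- **(F3)** Whether $x=\alpha_j$, and whether $x\in P_j$, depends only on $j$, $x$ and $T(x)$. Indeed, $x=\alpha_j$ exactly when $T(x)$ contains both endpoints and $x$ lies between them, inclusively. The other nodes of $P_j$ are those whose subtree contains exactly one endpoint.

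**Definition 5. Splay rule.** An endpoint $u$ of request $j$ *has a rotation to make* if $u\ne\alpha_j$ and $u$ is not adjacent to its partner. This rotation is a zig if the parent of $u$ is $\alpha_j$ or its grandparent is its partner. Otherwise it is a zig-zig or a zig-zag.

This is the rule described in [1, Chapter 3], where an endpoint that has become the common ancestor waits for its partner to arrive as its child. All participants lie on the path from $u$ to $\alpha_j$, and the partner is never one of them.

**Definition 6. Amortized cost.** A quantity is $O(g)$ amortized per request if, over every sequence of super-rounds with $M$ requests in total, it is at most $O(Mg)$ plus a term depending only on $n$.

**Definition 7. Entropy.** Let $f_s(x)$ and $f_d(x)$ be the fractions of requests with source $x$ and destination $x$, respectively. Then $H(\hat X)=\sum_x f_s(x)\log(1/f_s(x))$, and $H(\hat Y)$ is defined likewise from $f_d$. Logarithms are in base 2.

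# 4 Design Overview

## 4.1 Concurrency locks

A node is either *free* or *locked* by one request. Let $L_j$ be the set of nodes locked by $j$. A request first locks $\alpha_j$ and then extends its locks downward along $P_j$. It keeps each lock until the node leaves $P_j$ or the request completes. A request is *pending* until it completes.

## 4.2 Request priorities

Initially only the source knows about a request. It notifies $\alpha_j$ by *marks* that spread upward. A free node holds at most one mark, which is the name of a request. Locking a node erases its mark.

A name consists of the source, the destination and a serial number at the source. Names are ordered lexicographically, and the first pending request is the *leader*. No node needs to know which request this is.

## 4.3 Distributed routines

At the start, all nodes are free and unmarked. A *round* consists of five phases. In each phase the nodes act simultaneously, on the state left by the previous phase.

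**Algorithm 1: one round.**

1. **Mark.** Each free node $x$ considers its own mark, the marks of its children, and the pending requests with source $x$. If there are any, it selects the first of them, $j$. If $d_j\notin T(x)$, it takes the mark $j$. Otherwise it locks itself for $j$.
2. **Lock.** A free node locks itself for $j$ if it lies on $P_j$ and its parent is locked by $j$.
3. **Rotate sources.** For each $j$ with $s_j\in L_j$, the node $s_j$ performs its rotation for $j$, if it has one to make. Participants that are no longer on $P_j$ become free.
4. **Rotate destinations.** The same is done with $d_j$ in place of $s_j$.
5. **Complete.** If $s_j$ and $d_j$ are adjacent and both belong to $L_j$, then $j$ completes and both become free.

By (F3), all of these tests are local.

# 5 Concurrency Analysis

Section 5.1 shows that Algorithm 1 always makes progress. Section 5.2 bounds its time in terms of the cost of its rotations, and Section 5.3 bounds that cost. Section 5.4 refutes the original statement.

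## 5.1 Loops and deadlocks

**Lemma 1.** *Between phases, the following hold for every request $j$.*

*(a) If $L_j$ is nonempty, then $j$ is pending and $L_j$ is a connected subset of $P_j$ containing $\alpha_j$.*

*(b) If $x$ has the mark $j$, then $j$ is pending, $s_j\in T(x)$ and $d_j\notin T(x)$. In particular, $x\in P_j$.*

*Proof.* Both hold at the start. If $x$ selects $j$ in Phase 1, then $j$ is pending and $s_j\in T(x)$, so a new mark satisfies (b). If $x$ locks itself instead, then $x=s_j$ or a child of $x$ has the mark $j$. Either way $x=\alpha_j$. Since $x$ was free, $L_j$ was empty, and it becomes $\{\alpha_j\}$. Phase 2 only adds to $L_j$ neighboring nodes of $P_j$.

Consider a rotation $\beta(u)$ for $j$. By (a), its participants lie in $L_j$. Rotations of the same phase therefore have disjoint participants, and we may examine them one at a time. By (F1)–(F3), the rotation preserves (b), and preserves (a) for every other request.

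For $j$ itself, $L_j$ stays connected by (F2). The new $\alpha_j$ is the old one or $u$, so it lies in $L_j$. Freeing participants replaces $L_j$ by its intersection with the new $P_j$, and connected subsets of a tree have a connected intersection.

When $j$ completes, $L_j=P_j=\{s_j,d_j\}$. Locked nodes have no marks, so no lock or mark of $j$ remains. ∎

**Lemma 2 (no loops).** *Once an endpoint $u$ of $j$ is locked by $j$, and until $j$ completes, $T(u)$ changes only through the rotations of $u$ for $j$. Each of them strictly enlarges $T(u)$, and at most one is a zig.*

*Proof.* An endpoint never leaves $P_j$, so it stays locked. It therefore participates in no rotation of another request, nor, by the splay rule, in one of its partner. Now (F1) gives the claims about $T(u)$. After a zig, either $u=\alpha_j$, or $u$ is a child of its partner and both are locked by $j$. In both cases $u$ makes no further rotation for $j$. ∎

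**Lemma 3 (no deadlocks).** *In every round that starts with a pending request, a node is locked, a rotation occurs, a request completes, or a node newly takes the leader's mark.*

*Proof.* Suppose none of the first three events occurs. Then the tree and the locks stay fixed during the round.

Assume some node is locked. Among the requests holding locks, choose $j$ with $\alpha_j$ deepest. If $L_j=P_j$, then $j$ rotates or completes, a contradiction. So some $x\in P_j\setminus L_j$ has its parent in $L_j$. Phase 2 does not lock $x$, so $x\in L_i$ for some $i\ne j$. The parent of $x$ is outside $L_i$, so Lemma 1(a) gives $x=\alpha_i$. This contradicts the choice of $j$.

Hence all nodes are free. Let $j$ be the leader. Walk upward from $s_j$ to the first node that lacks the mark $j$; the root lacks it by Lemma 1(b). This node selects $j$ in Phase 1. It does not lock itself, so it takes the mark. ∎

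**Remark.** The marks and locks of $j$ lie on $P_j$. A rotation for $j$ adds no node to $P_j$ and leaves every path disjoint from $P_j$ intact. Thus, if the initial paths of a batch are pairwise node-disjoint, all its requests run in parallel, each exactly as it would alone.

## 5.2 Round length

**Lemma 4.** *A round takes $O(1)$ time-slots.*

*Proof.* Phases 1, 2 and 5 need only the states of neighbors. In Phases 3 and 4, the rotations act on disjoint connected groups of at most three nodes, and each group computes its new internal links and intervals. Treat every other node as a group by itself. For a link between two groups, the upper group determines the new upper end and the lower group determines the new lower end. They exchange these two names over the old link and pass them to the nodes concerned. Then all links are switched. Each node sends $O(1)$ messages. ∎

**Lemma 5.** *Every super-round terminates. If it has $m$ requests and its rotations cost $c$ in total, it lasts at most $3c+5m$ rounds.*

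*Proof.* By Lemma 2, $c$ is finite. A rotation frees at most as many nodes as it costs, and a completion frees two. So nodes are freed at most $c+2m$ times, and hence locked finitely often. The leader's mark is never overwritten, so it can be removed only by locking its node. All four events of Lemma 3 therefore occur finitely often, and the super-round terminates.

At the end there are no locks or marks, by Lemma 1. So there were at most $c+2m$ lockings, and at most that many placements of a leader's mark. There were also at most $c$ rotations and $m$ completions. By Lemma 3, the sum of these counts bounds the number of rounds. ∎

## 5.3 Amortized analysis

Give the nodes positive weights $\mu(x)$ with sum $W$. Let $\sigma(x)$ be the weight of $T(x)$, let $r(x)=\log\sigma(x)$ be the *rank* of $x$, and let $\Phi=\sum_x r(x)$. Primes denote values after a rotation.

**Lemma 6** (Sleator and Tarjan [2]). *The cost of $\beta(u)$ plus $\Phi'-\Phi$ is at most $3(r'(u)-r(u))$, plus 1 if $\beta(u)$ is a zig.*

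*Proof.* For a zig, $\Phi'-\Phi=r'(v)-r(u)\le r'(u)-r(u)$, and the last difference is nonnegative.

Otherwise, the sets $T(u)$, $T'(v)$ and $T'(w)$ lie in $T'(u)$, and two of them are disjoint: the first and third in a zig-zig, the last two in a zig-zag. The product of their weights is thus at most $\sigma'(u)^3/4$. Since $\sigma'(u)=\sigma(w)$ and $\sigma(v)\ge\sigma(u)$,
$$
2^{\Phi'-\Phi}=\frac{\sigma'(v)\,\sigma'(w)}{\sigma(u)\,\sigma(v)}
\le\frac{\sigma(u)\,\sigma'(v)\,\sigma'(w)}{\sigma(u)^3}
\le\frac14\left(\frac{\sigma'(u)}{\sigma(u)}\right)^3 .
$$
Taking logarithms proves the claim. ∎

**Theorem 1.** *Let Algorithm 1 serve any sequence of super-rounds with $M$ requests in total, from any tree on $n$ nodes. The total cost $c$ of its rotations satisfies*
$$
c\le M(6\log n+2)+n\log n ,
$$
*and the super-rounds together last $O((M+n)\log n)$ rounds and time-slots. All three quantities are therefore $O(\log n)$ amortized per request.*

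*Proof.* Fix an endpoint $u$ of a request $j$. By Lemma 2, the rank of $u$ does not change between its rotations for $j$. Its gains in rank therefore telescope to at most $\log(W/\mu(u))$, and at most one of these rotations is a zig. Summing Lemma 6 over all rotations gives
$$
c+\Phi_{\rm end}-\Phi_{\rm start}\le\sum_j\left(2+3\log\frac{W}{\mu(s_j)}+3\log\frac{W}{\mu(d_j)}\right). \tag{1}
$$
With unit weights, the right side is $M(6\log n+2)$, and $0\le\Phi\le n\log n$. This bounds $c$. Lemmas 4 and 5 give the bounds on time. ∎

For one super-round and unit weights, (1) is the inequality $c+\Delta\Phi=O(m\log n)$ sought in [1].

**Theorem 2.** *In the setting of Theorem 1, let $H(\hat X)$ and $H(\hat Y)$ be the entropies of the $M$ requests. Then*
$$
c\le M\big(3H(\hat X)+3H(\hat Y)+12\big)+n\log(3n),
$$
*and the total number of time-slots is at most a constant times this bound.*

*Proof.* Take $\mu(x)=f_s(x)+f_d(x)+1/n$ in (1), so that $W=3$. Then
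$$
\sum_j\log\frac{W}{\mu(s_j)}\le M\big(\log 3+H(\hat X)\big),
$$
and likewise for destinations. Note that $2+6\log3<12$. Every rank lies between $\log(1/n)$ and $\log 3$, so $\Phi$ drops by at most $n\log(3n)$. Lemmas 4 and 5 again bound the time. ∎

## 5.4 Lower bounds

The algorithm of [1] follows the splay rule without path locks. Its amortized analysis assumes globally synchronized rounds [1, Section 5.3]. Under that assumption, its executions have two properties.

- **(O1)** Every endpoint that has a rotation to make at the start of a round asks for it. The round lasts until these rotations are performed or no longer needed. No node performs two rotations in one round.
- **(O2)** A node still waiting for its own rotation of the current round does not participate in the rotation of another node.

Property (O1) is the definition of a round [1, Definition 13 and Section 5.3]. Property (O2) follows from the priority routine [1, Definition 17]: a node ranks its own rotation ahead of those of its descendants, and grants only the first entry of its buffer. We assume nothing else about the order of rotations.

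**Theorem 3.** *Let $n=6m$ with $m\ge2$, and consider an algorithm that follows the splay rule, (O1) and (O2). There are a tree and $m$ requests with $2m$ distinct endpoints on which it performs at least $m^2$ rotations. Moreover, unless some super-round fails to terminate, there are arbitrarily long sequences of super-rounds on which it averages at least $n/42$ rotations per request.*

*Proof.* List the nodes as
$$
(x_1,x_2,x_3,x_4,\dots)=(1,\,n,\,2,\,n-1,\dots).
$$
Let $Z$ be the search tree consisting of the path $x_1,\dots,x_n$, rooted at $x_1$. The requests are $(x_i,x_{5m+i})$ for $1\le i\le m$. The destinations form an interval $D$, and $x_1,\dots,x_{5m}$ are alternately smaller and larger than all of $D$.

Say that the tree has *stem* $h$ if $x_1,\dots,x_h$ is a path from the root and all other nodes lie in the subtree of a child $p\in D$ of $x_h$. Initially $h=5m$. While $h>m$, every source is an ancestor of its partner and is not adjacent to it. So the sources wait, and every destination has a rotation to make.

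A rotation $\beta(u)$ with $u\in D$ preserves the stem unless $x_h$ participates. If $x_h$ does participate, then $u$ is $p$ or a child of $p$. In that case $u$ becomes the new $p$, and $h$ decreases by 1 or 2.

We claim that $h$ decreases by at most 3 in a round. Let $h_0$ be its value when the round starts, and consider any moment of the round at which $h\le h_0-2$. Then $T(p)$ contains $x_{h_0}$ and $x_{h_0-1}$, one on each side of $p$. Thus $p$ and both of its children each have one of these two nodes in their subtrees.

By (O2) and (F1), a destination that has not yet rotated in this round still has the subtree it started the round with, which contains neither node. It is therefore neither $p$ nor a child of $p$. So $h$ cannot decrease again in this round. Its last decrease started from at least $h_0-1$, which proves the claim.

Throughout the first $m$ rounds we thus have $h\ge2m>m$. By (O1), all $m$ destinations rotate in each of these rounds, which gives $m^2$ rotations.

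It remains to restore $Z$. The root $x_1=1$ has only one neighbor, so it is never an interior node of a path, and the splay rule never moves it. Issue the requests $(x_i,x_{i+1})$ for $i=1,\dots,n-1$, one per super-round. If $x_1,\dots,x_i$ is already a path from the root, all other nodes lie below $x_i$. Request $i$ then makes $x_{i+1}$ the child of $x_i$ without moving $x_1,\dots,x_i$. This rebuilds $Z$.

The whole cycle has fewer than $7m$ requests and at least $m^2$ rotations, and it can be repeated indefinitely. ∎

No bounded potential can absorb this cost, so the rotation bound of [1] fails. The next theorem shows that its time bound cannot be recovered by changing the algorithm.

**Theorem 4.** *Let $n\ge2m$, and consider any algorithm under which the network is a binary search tree in every time-slot. From every initial tree, the requests $(i,m+i)$ for $1\le i\le m$ reach their objectives in pairwise different time-slots. Hence the duration of the super-round and the average delay of a request are both $\Omega(m)$.*

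*Proof.* In a binary search tree, a node whose identifier lies strictly between the two ends of an edge is a proper descendant of both ends. Suppose $\{i,m+i\}$ and $\{k,m+k\}$ are both edges, with $i<k\le m$. Since $i<k<m+i<m+k$, each of $k$ and $m+i$ is a proper descendant of the other, which is impossible. ∎

For $n=2m$ this contradicts the claimed $O(\log n\log m)$ time-slots. Amortization does not help, because the same batch can be issued in every super-round.

# 6 Next Steps

For $m\le n/2$, the best possible amortized duration of a super-round lies between $\Omega(m)$ and $O(m\log n)$ time-slots in the worst case. We have not closed this gap.

Theorem 3 counts rotations. It does not decide whether the algorithm of [1] always terminates, or whether its total time divided by the number of requests is polylogarithmic. We also do not know whether a rule that locks only the neighborhood of each rotation, such as that of DiSplayNet, achieves $O(\log n)$ amortized rotations per request.
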